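# Convergence of an Augmented Lagrange Method for Semidefinite Variational Inequalities with Balanced Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The augmented Lagrange method of Wang and Wang is studied for constraint functions that need not be symmetric. Symmetry is replaced by a weaker condition, called balance. Convexity on the diagonal is replaced by a monotonicity condition that is equivalent to it in the symmetric case. For every continuous monotone operator, every fixed parameter and every initial multiplier, the accumulation points of a bounded primal-dual sequence are proved to be KKT pairs, although the KKT operator may violate even the weak Minty condition. Boundedness and a residual rate are obtained when the balance weights are positive, a Slater point exists, and the domain is bounded or the operator is strongly monotone. Moving constraints are covered under a strong monotonicity condition and a lower bound on the parameter. Conversely, for nondegenerate monotone constraint functions of degree at most two, balance is necessary for the conclusion to hold for all monotone operators, all parameters and all admissible constant terms.

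*Mathematics Subject Classification.* 90C22, 90C33, 65K15.
*Key words and phrases.* Semidefinite variational inequalities; Coupled constraints; Augmented Lagrange function; Jordan algebras.

## 1. Introduction and Preliminaries

Throughout, $\mathbb R^n$ carries the Euclidean inner product, and the space $S^p$ of symmetric $p\times p$ matrices carries the trace inner product. We write $X_+$ for the projection of $X$ onto the positive semidefinite cone $S^p_+$, and $X_-=(-X)_+$. Thus $X=X_+-X_-$ and $\langle X_+,X_-\rangle=0$. The adjoint of a linear mapping $M$ is $M^*$. A matrix-valued function $g$ is called convex if $\langle Q,g(\cdot)\rangle$ is convex for every $Q\succeq0$.

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and let $G:\mathbb R^n\times\mathbb R^n\to S^p$. Put $K(x)=\{y\in\Omega\mid G(x,y)\preceq0\}$. The problem is to find $\bar x\in K(\bar x)$ with
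$$\langle F(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in K(\bar x).\tag{1.1}$$

For diagonal $G$, this problem was studied by Antipin [1], who introduced symmetric constraint functions, those with $G(x,y)=G(y,x)$. Wang and Wang [2] treated the matrix case by the augmented Lagrange method (4.1) below. Their Theorem 4.1 states that the accumulation points solve (1.1) if the problem is solvable, $F$ is monotone, and $G$ is symmetric, differentiable in $y$ and convex on the diagonal. The proof also uses continuous differentiability of $G$, convexity in $y$ and the existence of a Lagrange multiplier. We read their theorem with these hypotheses.

Under symmetry, the method is a rescaled proximal method of multipliers, so the whole sequence converges by the theory of Rockafellar [3]; see also [4]. Later work replaces monotonicity of the primal-dual operator by Minty-type conditions [5], [6]. For general couplings, the methods of Pang and Fukushima [7] and of Kanzow and Steck [8] use bounded multiplier estimates and allow the penalty parameter to tend to infinity.

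Two special nonsymmetric classes have been treated by other methods. Nesterov and Scrimali [9] solve strongly monotone problems with moving sets; see also [10]. Closest to the present work, Yin, Hong and Elia [11] prove convergence of primal-dual dynamics for strongly monotone games with shared linear equalities, where each player keeps a separate multiplier. Yin [12] studies quadratic games with shared scalar inequalities by showing that the differences between these multipliers converge.

We keep the method of [2], with its fixed parameter and arbitrary initial multiplier, and ask how much symmetry it needs. Section 2 introduces balanced and monotone couplings, and Section 3 gives the basic estimates. In Section 4 we prove that, for such couplings and monotone $F$, bounded sequences accumulate only at solutions. We also give conditions for boundedness and allow moving constraints under a lower bound on the parameter. The theorem contains that of [2], and it covers problems for which the Minty-type conditions fail. In Section 5 we prove that, among nondegenerate monotone couplings of degree at most two, balance is exactly the condition under which this conclusion holds for all monotone operators, parameters and admissible constant terms.

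The proof follows the component of the multiplier orthogonal to a certain subspace. This component plays the role of the differences in [11], [12], but we do not need it to converge. We show that its increments are square summable, and then compare consecutive steps, as Brézis and Lions [13] do for the proximal point algorithm. The converse uses the relation between positive projections and Jordan algebras, due to Effros and Størmer [14] and applied to semidefinite programming by Permenter and Parrilo [15].

We need two known results.

**Lemma 1.1** ([16, Proposition 2.2.3]). *Let $\Psi:\Omega\to\mathbb R^n$ be continuous and let $\hat u\in\Omega$. If $\langle\Psi(u),u-\hat u\rangle\ge0$ for all $u\in\Omega$ outside a bounded set, then some $u\in\Omega$ satisfies $\langle\Psi(u),v-u\rangle\ge0$ for all $v\in\Omega$.*

**Lemma 1.2** ([17, Chapters III and IV]). *Let $\mathcal J\subseteq S^p$ be a subspace that contains $I$ and is closed under squaring. Then $\mathcal J$ is the direct sum of its simple Jordan ideals $\mathcal J_j$, and $\mathcal J\cap S^p_+$ is the direct sum of the irreducible cones $\mathcal J_j\cap S^p_+$. The extreme rays of the $j$-th cone are spanned by the primitive idempotents of $\mathcal J_j$. If $c$ is one of them and $v$ is invertible in $\mathcal J_j$, then $vcv$ spans an extreme ray. Every primitive idempotent of $\mathcal J_j$ has this form.*

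## 2. The Properties of Balanced Matrix-Valued Functions

This section defines the condition that replaces symmetry and derives the inequality on which the convergence proof rests.

**Definition 2.1.** *A subspace $\mathcal A\subseteq S^p$ is stable if $X_+\in\mathcal A$ for every $X\in\mathcal A$.*

**Property 2.1.** *A subspace $\mathcal A$ is stable if and only if the orthogonal projection $P$ onto $\mathcal A$ maps $S^p_+$ into itself.*

*Proof.* Let $\mathcal A$ be stable, $Q\succeq0$ and $X=PQ$. Since $X_-\in\mathcal A$,
$$0\le\langle Q,X_-\rangle=\langle X,X_-\rangle=-\|X_-\|^2,$$
so $X\succeq0$. Conversely, let $P$ preserve $S^p_+$ and let $X\in\mathcal A$. Then $P(X_+)\succeq0$ and $\|P(X_+)-X\|\le\|X_+-X\|$. Uniqueness of the nearest point gives $P(X_+)=X_+$. □

By a *coupling* we mean a continuously differentiable function $G_0:\mathbb R^n\times\mathbb R^n\to S^p$ such that $G_0(u,\cdot)$ is convex on $\Omega$ for every $u\in\Omega$. We write
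$$H(u)=G_0(u,u),\qquad B(u)=D_yG_0(u,u),$$
where $D_y$ is the derivative in the second argument.

**Definition 2.2.** *A coupling is balanced if there are mutually orthogonal stable subspaces $\mathcal A_1,\dots,\mathcal A_r$, with orthogonal projections $P_j$, and weights $\lambda_j\ge0$ such that, for all $u\in\Omega$,*
$$H(u)\in\mathcal A:=\mathcal A_1\oplus\dots\oplus\mathcal A_r,\qquad P_jB(u)=\lambda_jP_jDH(u)\quad(j=1,\dots,r).\tag{2.1}$$
*A coupling is monotone if*
$$(B(u)-B(v))(u-v)\succeq0\quad\text{for all }u,v\in\Omega.\tag{2.2}$$

For a balanced coupling, put
$$P=\sum_jP_j,\qquad P^\perp=\mathrm{Id}-P,\qquad \Lambda=\sum_j\lambda_jP_j,\qquad \bar\lambda=\max_j\lambda_j,$$
and $\|X\|_\Lambda^2=\langle\Lambda X,X\rangle$. By Property 2.1, $P$ and $\Lambda$ preserve $S^p_+$, and $\mathcal A$ is stable. Condition (2.1) places no restriction on $P^\perp B$. Condition (2.2) holds for every affine coupling.

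**Remark 2.1.** The following couplings are balanced.

1. A symmetric coupling has $B=\frac12DH$, so we may take $\mathcal A=S^p$ with weight $\frac12$. Here (2.2) is equivalent to convexity on the diagonal.
2. Suppose that $H$ takes values in a stable subspace $\mathcal A$ and that $G_0(x,y)-G_0(y,x)$ is orthogonal to $\mathcal A$. Then $PG_0$ is symmetric, so $G_0$ is balanced with weight $\frac12$, however large its antisymmetric part is. An instance is $G_0(y,x)=O^\top G_0(x,y)O$ with $O$ orthogonal and $\mathcal A=\{X\mid O^\top XO=X\}$.
3. Let $N$ players share a linear matrix inequality $g(x)\preceq0$. The coupling $G_0(x,y)=\operatorname{diag}(g(y_\nu,x_{-\nu}))_{\nu=1}^N$ is monotone and balanced, with $\mathcal A=\{\operatorname{diag}(X,\dots,X)\}$ and weight $1/N$.
4. If $g$ is convex and continuously differentiable, then $G_0(x,y)=g(y)$ is monotone and balanced, with $\mathcal A=S^p$ and weight $1$.

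**Remark 2.2.** Section 2 of [2] asserts that the antisymmetric part of any constraint function can be discarded. This is not correct. For $\Omega=\mathbb R^2$, $F(x)=x-(1,0)$ and $G(x,y)=y_1+x_2$, the only solution is $(0,0)$. The only solution of the symmetrized problem is $(\frac12,-\frac12)$.

**Property 2.2.** *Let $G_0$ be balanced and monotone. Let $u,v\in\Omega$ and $Q,Q'\succeq0$, and let $\beta$ bound the operator norm of $B$ on the segment $[u,v]$. Then*
$$\begin{aligned}\langle B(u)^*Q-B(v)^*Q',u-v\rangle\ge{}&\langle\Lambda(Q-Q'),H(u)-H(v)\rangle\\&-\beta\|u-v\|\,\|P^\perp(Q-Q')\|.\end{aligned}\tag{2.3}$$

*Proof.* Put $M=\int_0^1B(v+t(u-v))(u-v)\,dt$. By (2.2), the integrand is nondecreasing in the semidefinite order, so
$$B(v)(u-v)\preceq M\preceq B(u)(u-v).$$
Hence the left side of (2.3) is at least
$$\langle Q-Q',M\rangle=\langle Q-Q',PM\rangle+\langle P^\perp(Q-Q'),M\rangle.$$
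Finally, $PM=\Lambda(H(u)-H(v))$ by (2.1), and $\|M\|\le\beta\|u-v\|$. □

## 3. The KKT System and Basic Estimates

We fix $\alpha>0$. To include moving constraints, we work under the following assumptions.

**(A1)** $G(x,y)=G_0(x-m(x),y-m(x))$, where $G_0$ is a balanced monotone coupling. The mapping $m:\mathbb R^n\to\mathbb R^n$ is $\ell$-Lipschitz with $\ell<1$, and $\Omega+m(x)=\Omega$ for every $x$. We put $W(x)=x-m(x)$.

**(A2)** There is $\sigma\ge0$ such that
$$\langle F(x)-F(y),W(x)-W(y)\rangle\ge\sigma\|x-y\|^2\quad\text{for all }x,y\in\Omega,$$
and either $\ell=0$ or $2\alpha\sigma>\ell^2$.

The principal case is $m=0$. Then $G=G_0$, the set $\Omega$ and the parameter $\alpha$ are unrestricted, and (A2) with $\sigma=0$ says that $F$ is monotone. In general, (A2) is a monotonicity condition on the pair $(F,W)$, as used in [18].

By the contraction principle, $W$ is a bi-Lipschitz mapping of $\Omega$ onto itself. For $u=W(x)$ we have $G(x,x)=H(u)$ and $D_yG(x,x)=B(u)$. We call $(x,Q)\in\Omega\times S^p_+$ a *KKT pair* if
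$$\langle F(x)+B(u)^*Q,v-u\rangle\ge0\ \ (v\in\Omega),\qquad H(u)\preceq0,\qquad\langle Q,H(u)\rangle=0.\tag{3.1}$$
In that case $x$ solves (1.1). Indeed, for $y\in K(x)$ and $v=y-m(x)$, convexity gives
$$\langle F(x),y-x\rangle\ge-\langle Q,B(u)(v-u)\rangle\ge\langle Q,H(u)-G_0(u,v)\rangle\ge0.$$

**Remark 3.1.** The assumptions do not imply the weak Minty condition. Let $\Omega=\mathbb R^2$, $F(x)=x-(1,1)$ and $G(x,y)=\operatorname{diag}(y_1+x_2,x_1+y_2)$. For $Q\succ0$, the KKT operator is
$$T(x,Q)=\big(F(x)+(Q_{11},Q_{22}),\,-(x_1+x_2)I\big).$$
Every KKT pair $\bar z$ has primal part $(\bar t,-\bar t)$ for some $\bar t$. Take $t\ne\bar t$ with $|t|<1$, and let
$$z=\big((t+\epsilon,-t-\epsilon),\operatorname{diag}(1-t,1+t)\big).$$
Then $\langle T(z),z-\bar z\rangle=2\epsilon(t-\bar t+\epsilon)$ and $\|T(z)\|^2=2\epsilon^2$. So no $\rho$ makes $\langle T(z),z-\bar z\rangle\ge-\rho\|T(z)\|^2$ hold for all $z$. Rescaling the second component of $T$ does not change this.

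Put $\kappa=1$ if $\ell=0$, and $\kappa=1-\ell/\sqrt{2\alpha\sigma}$ otherwise. Thus $0<\kappa\le1$. The next three lemmas assume (A1) and (A2).

**Lemma 3.1.** *Let $x,y\in\Omega$, $b=x-y$ and $a\in\mathbb R^n$. Then*
$$2\langle b-a+\alpha(F(x)-F(y)),W(x)-W(y)\rangle\ge\|b\|^2-\|a\|^2+\kappa\big(\|b-a\|^2+2\alpha\sigma\|b\|^2\big).$$

*Proof.* Since $\|W(x)-W(y)-b\|\le\ell\|b\|$, the left side is at least
$$\|b\|^2-\|a\|^2+\|b-a\|^2+2\alpha\sigma\|b\|^2-2\ell\|b-a\|\|b\|.$$
Now use $2\ell\|b-a\|\|b\|\le(1-\kappa)(\|b-a\|^2+2\alpha\sigma\|b\|^2)$. □

The following lemma controls the part of the multiplier on which the asymmetry acts.

**Lemma 3.2.** *Let $Q'\succeq0$ and $X\in\mathcal A$. Put $Q=(Q'+X)_+$, $R=(Q'+X)_-$ and $\varepsilon=\|P^\perp Q'\|^2-\|P^\perp Q\|^2$. Then*
$$\|P^\perp(Q-Q')\|^2\le\varepsilon,\qquad 2\langle\Lambda Q,R\rangle\le\bar\lambda\varepsilon.\tag{3.2}$$

*Proof.* From $Q-Q'=X+R$ we get $P^\perp(Q-Q')=P^\perp R$. Since $\langle Q,R\rangle=0$,
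$$\varepsilon=\|P^\perp R\|^2-2\langle P^\perp Q,P^\perp R\rangle=\|P^\perp R\|^2+2\sum_j\langle P_jQ,R\rangle.$$
Every term of the last sum is nonnegative by Property 2.1. Both inequalities follow. □

For $\hat x\in\Omega$, $\hat u=W(\hat x)$ and $Y\in\mathcal A$, define
$$\begin{aligned}V(x,Q)&=\|x-\hat x\|^2+\|Q-Y\|_\Lambda^2+\bar\lambda\|P^\perp Q\|^2,\\ \Theta(x,Q)&=\kappa\sigma\|x-\hat x\|^2+\langle F(\hat x)+B(\hat u)^*(Y+P^\perp Q),W(x)-\hat u\rangle-\langle\Lambda(Q-Y),H(\hat u)\rangle.\end{aligned}$$

**Lemma 3.3.** *Let $x,x'\in\Omega$ and $Q'\succeq0$, and suppose that $Y\succeq\|P^\perp Q'\|I$. Put $u=W(x)$ and $Q=(Q'+\alpha H(u))_+$. Then*
$$2\langle x-x'+\alpha(F(x)+B(u)^*Q),u-\hat u\rangle\ge V(x,Q)-V(x',Q')+2\alpha\Theta(x,Q).\tag{3.3}$$

*Proof.* Lemma 3.1 with $y=\hat x$ and $a=x'-\hat x$ gives
$$2\langle x-x'+\alpha(F(x)-F(\hat x)),u-\hat u\rangle\ge(1+2\kappa\alpha\sigma)\|x-\hat x\|^2-\|x'-\hat x\|^2.$$
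By Lemma 3.2, $\|P^\perp Q\|\le\|P^\perp Q'\|$, so $Y+P^\perp Q\succeq0$. This matrix has the same $P^\perp$-component as $Q$. Property 2.2 therefore gives
$$2\alpha\langle B(u)^*Q-B(\hat u)^*(Y+P^\perp Q),u-\hat u\rangle\ge2\alpha\langle\Lambda(Q-Y),H(u)-H(\hat u)\rangle.$$
With $R$ and $\varepsilon$ as in Lemma 3.2, we have $\alpha H(u)=Q-Q'-R$ and $\langle\Lambda Y,R\rangle\ge0$. Hence
$$2\alpha\langle\Lambda(Q-Y),H(u)\rangle\ge\|Q-Y\|_\Lambda^2-\|Q'-Y\|_\Lambda^2-\bar\lambda\varepsilon.$$
Adding the three inequalities gives (3.3). □

**Lemma 3.4.** *Let $\{w^k\}$ be a bounded sequence in a Euclidean space, and put $\delta^k=w^k-w^{k-1}$. Suppose that $\theta>0$, $\eta_k\to0$ and*
$$\|\delta^{k+1}\|^2+\theta\|\delta^{k+1}-\delta^k\|^2\le\|\delta^k\|^2+\eta_k.$$
*Then $\delta^k\to0$.*

*Proof.* Let $\rho=\limsup\|\delta^k\|$, and choose $k_i\to\infty$ with $\|\delta^{k_i}\|\to\rho$. The hypothesis at $k=k_i-1$ forces $\delta^{k_i}-\delta^{k_i-1}\to0$. Thus $\|\delta^{k_i-1}\|\to\rho$, and the argument can be repeated. We obtain $\delta^{k_i}-\delta^{k_i-j}\to0$ for every fixed $j$. Hence $\|w^{k_i}-w^{k_i-N}\|\to N\rho$ for every $N$, and boundedness gives $\rho=0$. □

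## 4. Convergence of the Augmented Lagrange Method

The method of [2] starts from any $x^0\in\Omega$ and $Q^0\succeq0$. For $k\ge1$ it determines $(x^k,Q^k)$ from
$$\begin{aligned}x^k&\in\arg\min\Big\{\tfrac12\|y-x^{k-1}\|^2+\alpha\mathscr M(x^k,y,Q^{k-1})\ \Big|\ y\in\Omega\Big\},\\ Q^k&=\big(Q^{k-1}+\alpha G(x^k,x^k)\big)_+,\end{aligned}\tag{4.1}$$
where
$$\mathscr M(x,y,Q)=\langle F(x),y-x\rangle+\frac1{2\alpha}\big(\|(Q+\alpha G(x,y))_+\|^2-\|Q\|^2\big).$$
If a step has several solutions, any of them may be taken.

The function minimized in (4.1) is differentiable in $y$. It is convex on $\Omega$, because $\frac12\|X_+\|^2=\max_{Z\succeq0}\{\langle Z,X\rangle-\frac12\|Z\|^2\}$. Put
$$u^k=W(x^k),\qquad d^k=x^k-x^{k-1},\qquad\Delta^k=Q^k-Q^{k-1}.$$
After the substitution $v=y-m(x^k)$, a pair $(x^k,Q^k)\in\Omega\times S^p_+$ satisfies (4.1) if and only if
$$\langle d^k+\alpha(F(x^k)+B(u^k)^*Q^k),v-u^k\rangle\ge0\quad\text{for all }v\in\Omega,\tag{4.2}$$
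$$\Delta^k=\alpha H(u^k)+R^k\quad\text{for some }R^k\succeq0\text{ with }\langle Q^k,R^k\rangle=0.\tag{4.3}$$
Thus $d^k/\alpha$ and $\Delta^k/\alpha$ are the residuals of $(x^k,Q^k)$ in the system (3.1).

**Theorem 4.1.** *Assume (A1) and (A2), and let $x^0\in\Omega$ and $Q^0\succeq0$ be arbitrary.*

*(a) If a sequence $\{(x^k,Q^k)\}$ generated by (4.1) is bounded, then $d^k\to0$, $\Delta^k\to0$, and each of its accumulation points is a KKT pair. In particular, every accumulation point of $\{x^k\}$ solves (1.1).*

*(b) Suppose that all weights are positive, that $G(\hat x,\hat x)\prec0$ for some $\hat x\in\Omega$, and that $\Omega$ is bounded or $\sigma>0$. Then every step of (4.1) has a solution, every generated sequence is bounded, and*
$$\frac1N\sum_{k=1}^N\big(\|d^k\|^2+\|\Delta^k\|^2\big)=O(N^{-1/3}).$$
*If $\sigma>0$, the right side improves to $O(N^{-1/2})$.*

*(c) Suppose that all weights are positive, that $Q^0\in\mathcal A$, and that some KKT pair has its multiplier in $\mathcal A$. Then every step has a solution, and every generated sequence converges to a KKT pair.*

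*Proof.* Put $\varepsilon_k=\|P^\perp Q^{k-1}\|^2-\|P^\perp Q^k\|^2$. By Lemma 3.2,
$$\varepsilon_k\ge0,\qquad\sum_k\varepsilon_k\le\|P^\perp Q^0\|^2,\qquad\|P^\perp\Delta^k\|^2\le\varepsilon_k.\tag{4.4}$$

*Step 1: proof of (a).* Let $\beta$ bound the norm of $B$ on the convex hull of $\{u^k\}$. Add (4.2) at index $k$, with $v=u^{k+1}$, to (4.2) at index $k+1$, with $v=u^k$. This gives
$$\begin{aligned}&\langle d^{k+1}-d^k+\alpha(F(x^{k+1})-F(x^k)),u^{k+1}-u^k\rangle\\&\qquad+\alpha\langle B(u^{k+1})^*Q^{k+1}-B(u^k)^*Q^k,u^{k+1}-u^k\rangle\le0.\end{aligned}\tag{4.5}$$
We have $\|u^{k+1}-u^k\|\le2\|d^{k+1}\|$. By Property 2.2, (4.3) and (4.4), the second term of (4.5) is at least
$$\langle\Lambda\Delta^{k+1},\Delta^{k+1}-\Delta^k\rangle-\langle\Lambda\Delta^{k+1},R^{k+1}-R^k\rangle-2\alpha\beta\|d^{k+1}\|\sqrt{\varepsilon_{k+1}}.$$
The products $\langle\Lambda Q^{k+1},R^k\rangle$ and $\langle\Lambda Q^k,R^{k+1}\rangle$ are nonnegative. So (3.2) yields
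$$2\langle\Lambda\Delta^{k+1},R^{k+1}-R^k\rangle\le\bar\lambda(\varepsilon_k+\varepsilon_{k+1}).$$
We estimate the first term of (4.5) by Lemma 3.1 with $b=d^{k+1}$ and $a=d^k$. With $w^k=(x^k,\Lambda^{1/2}Q^k)$ and $\delta^k=w^k-w^{k-1}$, we obtain
$$\|\delta^{k+1}\|^2+\kappa\|\delta^{k+1}-\delta^k\|^2+2\kappa\alpha\sigma\|d^{k+1}\|^2\le\|\delta^k\|^2+\eta_k,\tag{4.6}$$
where
$$\eta_k=\bar\lambda(\varepsilon_k+\varepsilon_{k+1})+4\alpha\beta\|d^{k+1}\|\sqrt{\varepsilon_{k+1}}\longrightarrow0.$$
Lemma 3.4 gives $\delta^k\to0$, and hence $d^k\to0$.

Some weights may vanish, so $\Delta^k$ needs a separate argument. By (4.3), $\langle\Delta^{k+1},R^{k+1}-R^k\rangle\le0$. Therefore
$$\|\Delta^{k+1}\|^2+\|\Delta^{k+1}-\Delta^k\|^2\le\|\Delta^k\|^2+2\alpha\langle\Delta^{k+1},H(u^{k+1})-H(u^k)\rangle.$$
The last term tends to zero because $d^k\to0$. Lemma 3.4, applied to $\{Q^k\}$, gives $\Delta^k\to0$. Along any convergent subsequence, (4.2) and (4.3) now pass to the limit and give (3.1).

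*Step 2: solvability of the steps in (b) and (c).* In case (b), take the given $\hat x$ and $Y=-tH(\hat u)$, with $t>0$ so large that $Y\succeq\|P^\perp Q^0\|I$. In case (c), let $(\hat x,Y)$ be a KKT pair with $Y\in\mathcal A$. In both cases $H(\hat u)\preceq0$, and Lemma 3.3 applies at every step by (4.4).

Let $(x^{k-1},Q^{k-1})$ be given. For $u\in\Omega$, put $x=W^{-1}(u)$, $Q=(Q^{k-1}+\alpha H(u))_+$ and
$$\Psi(u)=x-x^{k-1}+\alpha(F(x)+B(u)^*Q).$$
We have $\|P^\perp Q\|\le\|P^\perp Q^0\|$ and $\langle\Lambda Q,H(\hat u)\rangle\le0$. Hence $\Theta(x,Q)\ge-c(1+\|x-\hat x\|)$ for a constant $c$. Since $V(x,Q)\ge\|x-\hat x\|^2$, inequality (3.3) shows that $\langle\Psi(u),u-\hat u\rangle>0$ for large $\|u\|$. Lemma 1.1 provides a solution of (4.2) and (4.3).

For every such solution, (4.2) with $v=\hat u$ and (3.3) give
$$V(x^k,Q^k)\le V(x^{k-1},Q^{k-1})-2\alpha\Theta(x^k,Q^k).\tag{4.7}$$
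The function $V$ has bounded sublevel sets, because the weights are positive.

*Step 3: boundedness in (b).* Let $\underline\lambda=\min_j\lambda_j$, and choose $\gamma>0$ with $H(\hat u)\preceq-\gamma I$. For $Q\succeq0$ we have $\Lambda Q\succeq\underline\lambda PQ$. Since $H(\hat u)\in\mathcal A$,
$$-\langle\Lambda Q,H(\hat u)\rangle\ge-\underline\lambda\langle Q,H(\hat u)\rangle\ge\underline\lambda\gamma\|Q\|.$$
Consequently
$$\Theta(x^k,Q^k)\ge\kappa\sigma\|x^k-\hat x\|^2-c(1+\|x^k-\hat x\|)+\underline\lambda\gamma\|Q^k\|.$$
As $\Omega$ is bounded or $\sigma>0$, the right side is nonnegative whenever $(x^k,Q^k)$ lies outside a fixed bounded set $\mathcal B$. Induction in (4.7) gives
$$V(x^k,Q^k)\le\max\Big\{V(x^0,Q^0),\ \sup_{\mathcal B}V\Big\},$$
so the sequence is bounded.

*Step 4: the rate in (b).* Put
$$s_N=\sum_{k=1}^N\|\delta^k\|^2,\qquad t_N=\sum_{k=1}^{N-1}\|\delta^{k+1}-\delta^k\|^2,\qquad a_N=\sum_{k=2}^N\|d^k\|^2\le s_N.$$
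Below, $c$ denotes constants independent of $N$. Summing (4.6), and using (4.4) and the Cauchy–Schwarz inequality, we get
$$\kappa t_N+2\kappa\alpha\sigma a_N\le c(1+\sqrt{a_N}).$$
Thus $t_N\le c(1+\sqrt{s_N})$, and $t_N\le c$ if $\sigma>0$. Summation by parts gives
$$s_N=\langle w^N,\delta^N\rangle-\langle w^0,\delta^1\rangle-\sum_{k=1}^{N-1}\langle w^k,\delta^{k+1}-\delta^k\rangle\le c\big(1+\sqrt{Nt_N}\big).$$
Hence $s_N=O(N^{2/3})$, and $s_N=O(N^{1/2})$ if $\sigma>0$. The stated rates follow from $\|d^k\|\le\|\delta^k\|$ and $\|\Delta^k\|^2\le\|\delta^k\|^2/\underline\lambda+\varepsilon_k$.

*Step 5: proof of (c).* By (4.4), $Q^k\in\mathcal A$ for all $k$. The numbers $\langle P_jY,H(\hat u)\rangle$ are nonpositive and sum to zero, so $\langle\Lambda Y,H(\hat u)\rangle=0$. Together with (3.1), this gives $\Theta(x^k,Q^k)\ge0$. By (4.7), $V(x^k,Q^k)$ is nonincreasing, and the sequence is bounded.

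By (a), it has an accumulation point that is a KKT pair with multiplier in $\mathcal A$. Take this pair as $(\hat x,Y)$. Then $V(x^k,Q^k)$ is nonincreasing and tends to zero along a subsequence. The whole sequence therefore converges. □

**Remark 4.1.** The theorem of [2] is contained in the case $m=0$, $\mathcal A=S^p$, $\lambda_1=\frac12$ of part (c). For $m=0$, part (c) also follows from [3]. The new cases are those with $Q^0\notin\mathcal A$ or with $m$ nonconstant.

**Corollary 4.1.** *Let $\Omega=\mathbb R^n$ and $G(x,y)=g(y-m(x))$, where $g$ is convex and continuously differentiable and $g(\hat u)\prec0$ for some $\hat u$. Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz, and let $m$ be $\ell$-Lipschitz with $\ell<\mu/L$. If $\alpha>\ell^2/(2(\mu-\ell L))$, then (4.1) converges to a KKT pair from every starting point.*

*Proof.* Assumption (A1) holds with $\mathcal A=S^p$ and weight $1$, and (A2) holds with $\sigma=\mu-\ell L$. Parts (a) and (b), with $\hat x=W^{-1}(\hat u)$, provide a KKT pair. Part (c) then applies. □

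The range $\ell<\mu/L$ is that of [9]. We now give two examples on the limits of Theorem 4.1.

**Example 4.1.** *In part (b), the sequence $\{x^k\}$ need not converge.* Let $\Omega$ be the product of $[-1,1]$ and the closed unit disc, and let $J$ be the rotation of the plane by $\pi/2$. For $x=(s,w)$ and $y=(t,v)$, put
$$G(x,y)=\operatorname{diag}\big(t+\langle Jw,v\rangle,\ t-\langle Jw,v\rangle\big).$$
This coupling is monotone and balanced, with $H(x)=sI$, $\mathcal A=\mathbb RI$ and weight $1$. Take $\alpha=1$ and start at index $2$ with $\|w_2\|=1$. Define
$$s_k=-\frac1{k(k-1)},\quad Q^k=\operatorname{diag}(1/k,0)\quad(k\ge2),\qquad w_k=(I+J/k)^{-1}w_{k-1}\quad(k\ge3).$$
For $k\ge3$, both $s_k$ and $f_k=-\frac1k-\frac2{k(k-1)(k-2)}$ increase to zero. So there is a continuous nondecreasing $f$ with $f(s_k)=f_k$. For $F(s,w)=(f(s),0)$, the sequence satisfies (4.2) and (4.3).

The norm of $w_k$ has a positive limit, while step $k$ turns it by the angle $\arctan(1/k)$. The accumulation points therefore fill a circle.

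**Example 4.2.** *For $\ell>0$, a lower bound on $\alpha$ is needed.* Identify $\mathbb R^2$ with $\mathbb C$, and identify $\operatorname{diag}(q_1,q_2)$ with $q_1+iq_2$. Let $0<\mu<\frac14$, and let $s$ be a root of $s^2-\mu s+\mu=0$. Then $|s|^2=\mu$ and $|1-s|=1$. In the setting of Corollary 4.1, take
$$\alpha=1,\qquad g(v)=\sqrt\mu\operatorname{diag}(v_1,v_2),\qquad m(x)=2sx,\qquad F(x)=\mu x-\sqrt\mu(1+i).$$
Here $\ell=2\sqrt\mu<1=\mu/L$, and the inequality for $F$ in (A2) holds with $\sigma=\mu(1-\mu)$. The point $0$ is a solution, and it is the only one because $\sigma>0$. For small $\epsilon\ne0$, substitution shows that
$$x^k=\epsilon(1-s)^{-k},\qquad Q^k=1+i-(s+\mu)x^k/\sqrt\mu$$
satisfies (4.2) and (4.3) with $R^k=0$. No accumulation point is a solution.

Since $\alpha\sigma=\frac{\ell^2}4(1-\frac{\ell^2}4)$, the constant $\frac12$ in the condition $\alpha\sigma>\frac12\ell^2$ cannot be lowered below $\frac14$.

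## 5. The Necessity of Balance

In this section $\Omega=\mathbb R^n$, $m=0$ and $G=G_0$. For a stable subspace $\mathcal A$, put $\mathcal A_+=\mathcal A\cap S^p_+$. A matrix is called *extreme* if it spans an extreme ray of $\mathcal A_+$.

**Lemma 5.1.** *Let $\mathcal A$ be stable and contain a matrix $E\succ0$. Then $\mathcal A$ is an orthogonal sum of stable subspaces $\mathcal A_j$, called its blocks, whose cones $\mathcal A_j\cap S^p_+$ are irreducible. For each $j$ there is a homogeneous quadratic mapping $U_j$ from a finite-dimensional vector space into $\mathcal A_j$ such that:*

1. *$U_j(v)$ is extreme for a dense set of $v$;*
2. *every element of $\mathcal A_j\cap S^p_+$ is a sum of values of $U_j$.*

*Proof.* The first part follows the idea of [14]. Let $P$ be the orthogonal projection onto $\mathcal A$, and put
$$\Phi(X)=E^{-1/2}P(E^{1/2}XE^{1/2})E^{-1/2}.$$
This is a projection onto $\mathcal J=E^{-1/2}\mathcal AE^{-1/2}$. It preserves $S^p_+$, fixes $I$, and satisfies $\langle E^2,\Phi(X)\rangle=\langle E^2,X\rangle$. If $X\in\mathcal J$ has the spectral decomposition $\sum_i\xi_i\Pi_i$ with $\sum_i\Pi_i=I$, then
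$$\Phi(X^2)-X^2=\sum_i(\xi_iI-X)\Phi(\Pi_i)(\xi_iI-X)\succeq0.$$
This matrix is orthogonal to $E^2\succ0$, so it vanishes. Hence $\mathcal J$ is closed under squaring.

Apply Lemma 1.2, fix a primitive idempotent $c_j\in\mathcal J_j$, and put
$$\mathcal A_j=E^{1/2}\mathcal J_jE^{1/2},\qquad U_j(v)=E^{1/2}vc_jvE^{1/2}\quad(v\in\mathcal J_j).$$
Then $\mathcal A_+$ is the direct sum of the cones $\mathcal A_j\cap S^p_+$, and $U_j$ has the two stated properties.

To prove orthogonality, let $U$ and $U'$ be extreme matrices in different summands, and put $X=U-U'$. The range of $X_-$ lies in that of $U+U'$, so $X_-\preceq t(U+U')$ for large $t$. Extremality and the direct sum decomposition give $X_-=aU+bU'$ with $a,b\ge0$. Then $X_+=(1+a)U+(b-1)U'$, which forces $b\ge1$. From
$$0=\langle X_+,X_-\rangle\ge(1+a)b\langle U,U'\rangle$$
we get $\langle U,U'\rangle=0$. So the subspaces $\mathcal A_j$ are orthogonal. For $Q\succeq0$, the matrix $P_jQ$ is the $j$-th component of $PQ\in\mathcal A_+$, so $P_jQ\succeq0$. Each $\mathcal A_j$ is therefore stable by Property 2.1. □

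**Lemma 5.2.** *Let $\mathcal A$ be as in Lemma 5.1, and let $U$ be extreme with $\|U\|=1$. There is $U^\circ\in\mathcal A_+$ such that $U+U^\circ\succ0$ and*
$$\{Z\in\mathcal A_+\mid\langle U^\circ,Z\rangle=0\}=\mathbb R_+U.\tag{5.1}$$
*Moreover, if $X\in\mathcal A$ and $\langle U,X\rangle>0$, then $(X-tU^\circ)_+\to\langle U,X\rangle U$ as $t\to\infty$.*

*Proof.* Let $X\in\mathcal A$ and $M\in\mathcal A_+$. Let $Z^*$ be the point of $\{Z\succeq0\mid\langle M,Z\rangle=0\}$ nearest to $X$. The matrix $Z_t=(X-tM)_+\in\mathcal A$ minimizes $\frac12\|Z-X\|^2+t\langle M,Z\rangle$ over $S^p_+$. Hence
$$\tfrac12\|Z_t-X\|^2+t\langle M,Z_t\rangle\le\tfrac12\|Z^*-X\|^2.$$
It follows that $Z_t\to Z^*$, and so $Z^*\in\mathcal A_+$.

For $X=E$ and $M=U$, the limit is $U^\circ:=\Pi E\Pi$, where $\Pi$ projects onto $\ker U$. The kernel of $U^\circ$ is the range of $U$, so $U+U^\circ\succ0$. If $Z\in\mathcal A_+$ is orthogonal to $U^\circ$, then $Z\preceq tU$ for large $t$, and extremality gives (5.1).

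For $M=U^\circ$, the limit lies on $\mathbb R_+U$ by (5.1). It must then be the point of this ray nearest to $X$. □

We also use a classical fact about quadratic forms.

**Lemma 5.3.** *If $q$ and $q'$ are real quadratic forms, $q$ is indefinite and $qq'\ge0$, then $q'=\lambda q$ for some $\lambda\ge0$.*

*Proof.* Let $q(u)>0>q(w)$. The polynomial $t\mapsto q(u+tw)$ has two simple real roots. Since $qq'\ge0$, the polynomial $q'(u+tw)$ vanishes at both, so it is a multiple of the first. Comparing coefficients gives $q'(u)/q(u)=q'(w)/q(w)$. Thus $q'/q$ is a nonnegative constant on the dense set $\{q\ne0\}$. □

From now on, $\mathcal A$ is the smallest stable subspace that contains all values of $H$. It exists because intersections of stable subspaces are stable. Its elements are the *admissible constant terms*.

**Definition 5.1.** *The coupling $G$ is nondegenerate if $\mathcal A$ contains a positive definite matrix and, for every block $\mathcal A_j$, the space*
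$$\mathcal T_j=\operatorname{span}\{P_jDH(x)d\mid x,d\in\mathbb R^n\}$$
*is nonzero and, when $\dim\mathcal A_j>1$, contains an indefinite matrix.*

The condition on $\mathcal T_j$ holds whenever $\dim\mathcal T_j\ge2$, since $\mathcal T_j$ then contains a nonzero matrix of trace zero. For diagonal $G$, nondegeneracy just means that no diagonal entry of $H$ is constant.

**Theorem 5.1.** *Let $G$ be a nondegenerate monotone coupling on $\Omega=\mathbb R^n$ whose entries are polynomials of degree at most two in $(x,y)$. The following statements are equivalent.*

*(i) $G$ is balanced.*

*(ii) For every $C\in\mathcal A$, every $\alpha>0$ and every continuous monotone $F$, each bounded sequence generated by (4.1) for the data $(F,G+C)$ has only solutions as primal accumulation points.*

*If $G$ is not balanced, there is $C\in\mathcal A$ with the following property. For every sufficiently large $\alpha$, there is a strongly monotone Lipschitz operator $F$ such that the problem $(F,G+C)$ has a Slater point and a KKT pair, while (4.1) has a cycle of period two through an infeasible point.*

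*Proof.* Suppose (i) holds. The subspace in Definition 2.2 is stable and contains the values of $H$, so it contains $\mathcal A$. Hence $G+C$ is balanced and monotone, and Theorem 4.1(a) gives (ii).

For the remaining assertions, consider the condition
$$\langle U,DH(x)d\rangle\,\langle U,B(x)d\rangle\ge0\quad\text{for all extreme }U\text{ and all }x,d\in\mathbb R^n.\tag{5.2}$$
We show that (5.2) implies balance, and that its failure produces the cycle.

*Step 1: (5.2) implies balance.* Fix a block $\mathcal A_j$, and put
$$a_v(x,d)=\langle U_j(v),DH(x)d\rangle,\qquad b_v(x,d)=\langle U_j(v),B(x)d\rangle.$$
By (5.2) and density, $a_vb_v\ge0$ for every $v$. Both functions are affine in $x$ and linear in $d$. So $\tau a_v(x/\tau,d)$ and $\tau b_v(x/\tau,d)$ extend to quadratic forms in $(\tau,x,d)$ with nonnegative product. The first is odd in $d$, hence indefinite unless it is zero. Lemma 5.3 gives
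$$b_v=\lambda(v)a_v\ \text{ with }\lambda(v)\ge0,\qquad\text{whenever }a_v\not\equiv0.\tag{5.3}$$
If $\dim\mathcal A_j=1$, then (5.3) and $\mathcal T_j\ne\{0\}$ give (2.1) for this block.

Otherwise, choose an indefinite matrix $X=\sum_iP_jDH(x_i)d_i$, and put
$$q(v)=\sum_ia_v(x_i,d_i)=\langle U_j(v),X\rangle,\qquad q'(v)=\sum_ib_v(x_i,d_i).$$
The matrices $X_+$ and $X_-$ are sums of values of $U_j$, and $\langle X_+,X\rangle>0>\langle X_-,X\rangle$. So the quadratic form $q$ is indefinite. By (5.3), $q'(v)=\lambda(v)q(v)$ whenever $q(v)\ne0$, and hence $qq'\ge0$.

Lemma 5.3 shows that $\lambda(v)$ equals a constant $\lambda_j\ge0$ on the dense set $\{q\ne0\}$. By continuity, $b_v=\lambda_ja_v$ for all $v$. The values of $U_j$ span $\mathcal A_j$, so $P_jB=\lambda_jP_jDH$. Thus $G$ is balanced.

*Step 2: the constant term.* Suppose that (5.2) fails. After changing the sign of $d$ if necessary and shortening it, we obtain an extreme $U$ with $\|U\|=1$ and points $x'$ and $x=x'+d$ such that
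$$\langle U,DH(z)d\rangle>0>\langle U,B(z)d\rangle\quad\text{for all }z\in[x',x].\tag{5.4}$$
Then $\gamma=\langle U,H(x)-H(x')\rangle>0$. Put
$$Y_t=H(x)-H(x')-tU^\circ,\qquad Z_t=(Y_t)_+,\qquad C_t=-H(x')-tU^\circ-\tfrac12Z_t\in\mathcal A.$$
By Lemma 5.2, $Z_t\to\gamma U$. Moreover,
$$H(x')+C_t=-tU^\circ-\tfrac12Z_t,\qquad H(x)+C_t=\tfrac12Z_t-(Y_t)_-.\tag{5.5}$$
For large $t$, the first matrix is negative definite, because $U^\circ+\frac\gamma2U\succ0$. The second has the nonzero positive part $\frac12Z_t$. So $x'$ is a Slater point and $x$ is infeasible.

At some $\bar x_t$ strictly between $x'$ and $x$, the largest eigenvalue of $H(\bar x_t)+C_t$ is zero. Let $\xi\ne0$ be a null vector of this matrix. Then $P(\xi\xi^\top)$ lies in $\mathcal A_+$, and it is nonzero because $\mathcal A$ contains a positive definite matrix. Normalizing it, we get $\bar Q_t\in\mathcal A_+$ with
$$\|\bar Q_t\|=1,\qquad\langle\bar Q_t,H(\bar x_t)+C_t\rangle=0.$$
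The last identity shows that $t\langle\bar Q_t,U^\circ\rangle$ stays bounded. By (5.1), $\bar Q_t\to U$. In view of (5.4), we can fix $t$ so large that also
$$\langle Z_t,B(x)d\rangle<0,\qquad\langle\bar Q_t,B(\bar x_t)d\rangle<0.\tag{5.6}$$
We now omit the index $t$.

*Step 3: the operator and the cycle.* Prescribe the three values
$$F(x')=\frac d\alpha,\qquad F(\bar x)=-\tau B(\bar x)^*\bar Q,\qquad F(x)=-\frac d\alpha-\frac\alpha2B(x)^*Z.\tag{5.7}$$
By (5.6), $0<\langle F(x'),d\rangle<\langle F(x),d\rangle$ for all large $\alpha$. We can then choose $\tau>0$ so that $\langle F(\bar x),d\rangle$ lies strictly between these two numbers.

Parametrize the line through the three points by $s\mapsto x'+sd$. Let $f:\mathbb R\to\mathbb R^n$ interpolate the values (5.7) piecewise linearly, with slope $d$ outside $[0,1]$. There are $\mu,L>0$ with $\langle f',d\rangle\ge\mu$ and $\|f'\|\le L$ on every piece. For $w\perp d$, define
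$$F(x'+sd+w)=f(s)+\frac{L^2}{\mu}w.$$
If two points differ by $\tilde sd+\tilde w$, the inner product of this difference with the difference of their $F$-values is at least
$$\mu\tilde s^2-L|\tilde s|\|\tilde w\|+\frac{L^2}{\mu}\|\tilde w\|^2.$$
So $F$ is strongly monotone, and it is clearly Lipschitz. By construction, $(\bar x,\tau\bar Q)$ is a KKT pair.

Finally, put $Q=\frac\alpha2Z$. By (5.5) and (5.7),
$$\begin{aligned}\big(0+\alpha(H(x)+C)\big)_+&=Q,& x-x'+\alpha(F(x)+B(x)^*Q)&=0,\\ \big(Q+\alpha(H(x')+C)\big)_+&=0,& x'-x+\alpha F(x')&=0.\end{aligned}$$
Hence the sequence that alternates between $(x',0)$ and $(x,Q)$ satisfies (4.1). It is bounded and accumulates at the infeasible point $x$, so (ii) fails. □

## 6. Conclusions

For monotone couplings, the symmetry hypothesis in the convergence theorem of [2] can be weakened to balance, with no change in the method or in the class of operators. Bounded sequences then accumulate only at solutions, from every initial multiplier. Theorem 4.1 also gives conditions for boundedness, a residual rate and an extension to moving constraints. For nondegenerate monotone couplings of degree at most two, balance is necessary as well, in the sense of Theorem 5.1. We do not claim necessity for couplings of higher degree, or optimality of the rates.
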